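# Calibrated On-Off Scheduling Retains Half of Every Rate under Reciprocal Interference and an Average Power Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint power control and scheduling lets each transmitter choose a new power in every slot, whereas a simple radio switches between silence and one preset level. We determine the worst-case cost of this restriction when interference is treated as noise and the levels may be calibrated to the target rates. If the cross gains are reciprocal ($G_{ij}=G_{ji}$), every joint policy can be converted into an on-off policy that gives each link at least half of its Shannon rate, without increasing the noise-weighted total average power. The number of links, the direct gains and the noise powers are arbitrary. One half is best possible, even with any fixed number of levels. For arbitrary gains, the worst-case loss factor with $M$ links and $L\le M$ levels per link is $\Theta(\log M/\log(1+L/\log M))$, under either average or peak power limits. For on-off devices this is $\Theta(\log^2M)$. Per-link peak limits can make the loss unbounded in reciprocal networks too. However, in a reciprocal network whose links have the same direct gain, noise and peak limit, full-power on-off transmission retains half of the optimal sum rate, and this is also tight.

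**Index Terms**—Power Control, On-off Scheduling, Rate Region, Utility Maximization, Reciprocity.

## I. INTRODUCTION

### A. Motivation and Related Work

A wireless network can manage interference by adjusting powers and by letting links take turns. Qian and Zhang [1] showed how to optimize the two together for monotonic utilities. Their solution on $M$ links has up to $M+1$ slots, and a link may use a different power in each. In simulations with three and four links, they found that on-off scheduling does almost as well. This matters because many devices cannot change power from slot to slot.

Their finding raises a general question: *once a network can schedule, how much does it need time-varying power?* An answer that covers all monotonic utilities must protect the rates of all links at once. We allow each device a level that is set once, with knowledge of the policy to be imitated. The following example shows that this choice needs care.

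*Motivating Example:* Take three links with unit direct gains and unit noise. Let $G_{12}=G_{21}=0.1$, $G_{13}=G_{31}=0.001$ and $G_{23}=G_{32}=10$. A reference policy uses the power vectors $(10,10,0)$ and $(1000,0,1000)$, each for half of the time. Table I keeps this schedule and fixes the powers. Freezing link 1 at either of its two powers costs some link more than half of its rate. A level that the reference never uses does much better.

**TABLE I. Fixing the powers in the example (rates in bps/Hz)**

| Powers | $r_1$ | $r_2$ | $r_3$ | Total average power |
|---|---|---|---|---|
| Reference | 5.78 | 1.29 | 4.48 | 1010 |
| Link 1 frozen at 1000 | 8.97 | 0.07 | 4.48 | 1505 |
| Link 1 frozen at 10 | 2.58 | 1.29 | 4.98 | 515 |
| All links at 100 | 4.93 | 1.67 | 3.26 | 200 |

Full-power on-off transmission is known to be optimal when the rate is linear in the signal-to-interference-plus-noise ratio (SINR) [2]. It also maximizes the sum rate of two links [3] and of a single-cell uplink [4]. Its time-sharing region is studied in [5], and is in general smaller than the joint region [6]. The closest worst-case result is due to Chan, Pezeshkpour, Geng and Jafar [7]. They prove that full-power on-off transmission loses a factor $\Theta(\sqrt M)$ of the high-SNR sum rate in the worst case.

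A second line of work sets powers from link lengths in geometric networks. For bidirectional links with a fixed SINR threshold, square-root powers approximate the shortest schedule within polylogarithmic factors [8], [9], and the largest single-slot link set within a constant [10]. In doubling metrics, the loss is doubly logarithmic in the diversity of lengths [11], or of lengths and rates when rates adapt [12]. A square-root rule also appears in fractional power control [13]. To our knowledge, no earlier result gives an absolute constant for the whole Shannon rate region of reciprocal networks, or the order of the loss with calibrated levels for arbitrary gains.

### B. Contributions

- **A factor of two.** With reciprocal cross gains, one level per link retains half of every rate within the same noise-weighted total average power (Theorem 1). No geometry is assumed. No fixed number of levels can guarantee a larger fraction (Theorem 4).
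- **Near optimality.** In the same setting, $O(\epsilon^{-1}\log(2+r^{\max}))$ levels per link retain a fraction $1-\epsilon$, where $r^{\max}$ bounds the instantaneous rates of the given policy (Theorem 2). This number does not depend on $M$.
- **The exact order for arbitrary gains.** With $L\le M$ levels per link, the worst-case loss factor is $\Theta(\log M/\log(1+L/\log M))$ under average or peak limits (Theorems 3 and 5). Without reciprocity, a constant fraction therefore requires $M^{\Omega(1)}$ levels.
- **Peak limits and path loss.** In reciprocal networks with equal direct gains, noises and peak limits, full-power on-off transmission retains half of the optimal sum rate (Corollary 1). With general peak limits, no constant holds for the whole region (Proposition 1). Under the average budget, a constant does hold for path-loss networks with a fixed exponent and comparable link lengths, reciprocal or not (Corollary 2).

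We use several standard ideas. Lemma 1 is a weighted Cauchy–Schwarz argument in the manner of the Schur test. Algorithm 1 is a monotone power iteration of the type studied by Yates [14]. Section V uses randomized rounding [15], and Section VI uses Erdős's deletion of short cycles [16].

### C. Organization

Section II gives the model. Section III proves the conversion theorems, and Section IV derives two consequences. Section V treats arbitrary gains. Section VI states the matching negative results, which are proved in the Appendix. Section VII concludes.

## II. SYSTEM FORMULATION

### A. Joint Power Control and Scheduling

Link $i\in\{1,\dots,M\}$ has transmitter $T_i$, receiver $R_i$ and noise power $n_i>0$. The gain from $T_j$ to $R_i$ is $G_{ji}\ge0$, and $g_i=G_{ii}>0$. The SINR under a power vector $\mathbf p\succeq\mathbf 0$ is

$$\gamma_i(\mathbf p)=\frac{g_ip_i}{n_i+\sum_{j\ne i}G_{ji}p_j}.$$

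As in [1], a *policy* $\pi$ consists of finitely many slots $k$, with power vectors $\mathbf p^k$ and lengths $\beta^k>0$ that sum to one. Write $\gamma_i^k=\gamma_i(\mathbf p^k)$. Using natural logarithms, define

$$r_i(\pi)=\sum_k\beta^k\log(1+\gamma_i^k),\qquad e_i(\pi)=\sum_k\beta^kp_i^k,\qquad E(\pi)=\sum_in_ie_i(\pi).$$

These are the rate of link $i$, its average power, and the noise-weighted total average power. With equal noises, a budget on $E$ is a budget on total energy. The formulation in [1] uses peak limits $p_i^k\le P_i^{\max}$ instead, and each result below says which constraint it respects.

We sometimes activate links at random within a slot. Dividing the slot among the outcomes, in proportion to their probabilities, gives a policy whose rates and average powers are the expected ones.

### B. Scheduling with Few Power Levels

**Definition 1 ($L$-level):** A policy is *$L$-level* if each link uses at most $L$ distinct nonzero powers. A 1-level policy is *on-off*. Different links may have different levels.

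**Definition 2 (Reciprocal):** A network is *reciprocal* if $G_{ij}=G_{ji}$ for all $i\ne j$.

*Remark 1:* This is a condition on pairs of links, and it does not follow from physical channel reciprocity alone. It holds in the bidirectional model in which the gain between two links depends on the distance between their nearest endpoints.

Multiplying all gains into $R_i$, and $n_i$, by a positive number changes no SINR. Our results for the budget $E$ therefore also cover cross gains $G_{ji}=u_jv_iH_{ij}$ with $H$ symmetric and $u_i,v_i>0$, with weights $n_iu_i/v_i$ in $E$. This form includes single-cell uplinks and downlinks.

## III. CONVERSION TO ON-OFF SCHEDULING

The main result is the following.

**Theorem 1:** For every policy $\pi$ in a reciprocal network, there is an on-off policy $\pi'$ with

$$r_i(\pi')\ge\tfrac12\,r_i(\pi)\quad\text{for all }i,\qquad E(\pi')\le E(\pi).$$

Thus, if $\mathbf r^*$ maximizes a nondecreasing utility $U$ under a budget on $E$, on-off scheduling attains at least $U(\mathbf r^*/2)$ under the same budget. Concavity is not needed. The proportional fair utility falls by at most $\log2$ per link.

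The proof gives no guarantee to any one link in any one slot. It bounds a weighted sum of the links' losses, with weights that are the same in every slot. A monotonicity argument then turns this single bound into a guarantee for each link.

### A. A Reciprocity Inequality

**Lemma 1:** In a reciprocal network, let $\mathbf p$ have support $\mathcal A$ and let $\gamma_i=\gamma_i(\mathbf p)$. For $\mathbf y\succeq\mathbf 0$ supported in $\mathcal A$, put $J_i=n_i+\sum_{j\ne i}G_{ji}y_j$. Then

$$\sum_{i\in\mathcal A}\left(\frac{\gamma_iJ_i^2}{g_i}-\frac{g_iy_i^2}{\gamma_i}\right)\le2\sum_{i\in\mathcal A}n_i(p_i-y_i).\tag{1}$$

*Proof:* All indices run over $\mathcal A$. Let $I_i=n_i+\sum_{j\ne i}G_{ji}p_j=g_ip_i/\gamma_i$. By Cauchy–Schwarz,

$$J_i^2\le I_i\Big(n_i+\sum_{j\ne i}G_{ji}\frac{y_j^2}{p_j}\Big).$$

Multiply by $p_i/I_i=\gamma_i/g_i$ and sum over $i$. Reciprocity gives $\sum_{i\ne j}G_{ji}p_i=I_j-n_j$, so

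$$\sum_i\frac{\gamma_iJ_i^2}{g_i}\le\sum_in_ip_i+\sum_j\frac{y_j^2}{p_j}(I_j-n_j)=\sum_j\frac{g_jy_j^2}{\gamma_j}+\sum_jn_j\Big(p_j-\frac{y_j^2}{p_j}\Big).$$

Finally, $p-y^2/p\le2(p-y)$. ∎

### B. Calibration of the Levels

The next definition and lemma reduce the network problem to an inequality in one variable.

**Definition 3 (Valid pair):** Let $\gamma,\theta>0$. A pair $(\lambda,q)$ with $\lambda>0$ and $0<q\le1$ is *$\theta$-valid for $\gamma$* if

$$q\log(1+s)+\lambda\Big(\frac{\gamma}{s^2}-\frac{q^2}{\gamma}\Big)\ge\theta\log(1+\gamma)\qquad\text{for all }s>0.\tag{2}$$

**Lemma 2:** Let $\pi$ be a policy in a reciprocal network. Whenever $p_i^k>0$, let $(\lambda_i^k,q_i^k)$ be $\theta$-valid for $\gamma_i^k$. For $\mathbf x\succeq\mathbf 0$, define $\pi_{\mathbf x}$ as follows: in slot $k$, each link with $p_i^k>0$ independently transmits with probability $q_i^k$ at power $x_i\sqrt{\lambda_i^k}$, and the other links are silent. Then some $\mathbf x$ satisfies $\mathbf r(\pi_{\mathbf x})\succeq\theta\,\mathbf r(\pi)$ and $E(\pi_{\mathbf x})\le E(\pi)$.

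*Proof:* Discard the links that $\pi$ never activates, and write $r_i=r_i(\pi)>0$. For link $i$, sums over $k$ run over the slots with $p_i^k>0$.

In such a slot its mean power is $y_i^k=q_i^kx_i\sqrt{\lambda_i^k}$. Let $J_i^k$ be its mean interference plus noise, and put

$$s_i^k=\frac{g_ix_i\sqrt{\lambda_i^k}}{J_i^k},\qquad\rho_i(\mathbf x)=\sum_k\beta^kq_i^k\log(1+s_i^k).$$

The Shannon rate is convex in the interference. Independence and Jensen's inequality therefore give $r_i(\pi_{\mathbf x})\ge\rho_i(\mathbf x)$.

For $\mathbf x\succ\mathbf 0$, the $i$th summand on the left of (1) in slot $k$ equals

$$g_ix_i^2\,\lambda_i^k\left(\frac{\gamma_i^k}{(s_i^k)^2}-\frac{(q_i^k)^2}{\gamma_i^k}\right).$$

Bound it from below by (2), multiply by $\beta^k$, and sum over $i$ and $k$. The factor $g_ix_i^2$ does not depend on $k$, so

$$\sum_ig_ix_i^2\big(\theta r_i-\rho_i(\mathbf x)\big)\le2\big(E(\pi)-E(\pi_{\mathbf x})\big).\tag{3}$$

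By continuity, (3) holds for all $\mathbf x\succeq\mathbf 0$.

Now consider the closed set

$$\mathcal X=\{\mathbf x\succeq\mathbf 0:\ \rho_i(\mathbf x)\le\theta r_i\text{ for all }i\},$$

which contains $\mathbf 0$. By (3), $E(\pi_{\mathbf x})\le E(\pi)$ throughout $\mathcal X$. Also $E(\pi_{\mathbf x})=\sum_in_ia_ix_i$, where $a_i=\sum_k\beta^kq_i^k\sqrt{\lambda_i^k}>0$. Hence $\mathcal X$ is compact.

Let $\mathbf x$ maximize $\sum_ix_i$ over $\mathcal X$. Raising $x_i$ does not raise $\rho_j$ for $j\ne i$. If $\rho_i(\mathbf x)<\theta r_i$ for some $i$, we could therefore raise $x_i$ slightly and stay in $\mathcal X$. So $\rho_i(\mathbf x)=\theta r_i$ for every $i$. ∎

The set $\mathcal X$ also yields an algorithm for computing the levels from a given policy.

> **Algorithm 1: Calibration**
>
> 1. **Initialization:** Choose $\eta>0$. Set $x_i=\theta r_in_i/(g_ia_i)$ for all $i$.
> 2. **while** some link has $\rho_i(\mathbf x)<\theta r_i/(1+\eta)$, replace its $x_i$ by $(1+\eta)x_i$.
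> 3. **return** $\pi_{\mathbf x}$.

The initial point lies in $\mathcal X$ because $\log(1+s)\le s$. Each update stays in $\mathcal X$ because $\log(1+(1+\eta)s)\le(1+\eta)\log(1+s)$. Hence $x_i\le E(\pi)/(n_ia_i)$ throughout, and link $i$ is updated at most $\log_{1+\eta}\big(g_iE(\pi)/(\theta r_in_i^2)\big)$ times. The output meets the budget and retains a fraction $\theta/(1+\eta)$ of every rate.

### C. The Factor of Two

It remains to find valid pairs. Let $\lambda^*(\gamma)=\gamma^2/(2(1+\gamma))$, which increases with $\gamma$.

**Lemma 3:**

(a) Let $a=\gamma/(1+\gamma)$, $q=1$ and $\lambda=e^{-t}\lambda^*(\gamma)$. Then the left side of (2) is at least

$$\log(1+\gamma)-\frac a2\,(t-1+e^{-t}).$$

(b) If $\gamma<\gamma_0$, then $(\lambda^*(\gamma_0),\gamma/\gamma_0)$ is $\theta$-valid for $\gamma$ with $\theta=\log(1+\gamma_0)/\gamma_0$.

*Proof:* (a) Write $s=\gamma e^v$. Convexity in $v$ gives $\log(1+s)\ge\log(1+\gamma)+av$. The second term of (2) is

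$$\frac a2(e^{-t-2v}-e^{-t})\ge\frac a2(1-t-2v-e^{-t}).$$

Add the two bounds.

(b) With $q=\gamma/\gamma_0$, the left side of (2) equals $q$ times its value for $\gamma_0$ and the pair $(\lambda^*(\gamma_0),1)$. By (a) with $t=0$, it is at least $q\log(1+\gamma_0)=\theta\gamma\ge\theta\log(1+\gamma)$. ∎

*Proof of Theorem 1:* We show that $(1/4,\min\{1,\gamma\})$ is $\frac12$-valid for every $\gamma>0$. Lemma 2 then gives a policy in which link $i$ has the single level $x_i/2$.

For $\gamma<1$, use Lemma 3(b) with $\gamma_0=1$, noting that $\lambda^*(1)=1/4$ and $\log2>1/2$.

For $\gamma\ge1$, use Lemma 3(a) with

$$e^{-t}=\frac{1-a}{2a^2}\le1,\qquad t=\log(1+\gamma)+\log(2a^2).$$

Since $a<1$, it suffices to show $t-1+e^{-t}\le\log(1+\gamma)$, that is, $\log(2a^2)+e^{-t}\le1$. This is immediate if $2a^2\le1$. Otherwise $e^{-t}<1-a<0.3$ and $\log(2a^2)<0.7$. ∎

*Remark 2:* The argument also applies when the gains change from slot to slot and remain reciprocal. Use the power $x_i\sqrt{\lambda_i^k/g_i^k}$, so that the weights in (3) become $x_i^2$. Thus square-root channel inversion [13], with one calibrated constant per link and on-off scheduling, retains half of every rate within the budget $E(\pi)$.

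### D. Near Optimality with More Levels

**Theorem 2:** Let $0<\epsilon<1$. Let $\pi$ be a policy in a reciprocal network with $\log(1+\gamma_i^k)\le r^{\max}$ for all $i,k$. There is an $L$-level policy $\pi'$ with

$$L=O\big(\epsilon^{-1}\log(2+r^{\max})\big),\qquad\mathbf r(\pi')\succeq(1-\epsilon)\mathbf r(\pi),\qquad E(\pi')\le E(\pi).$$

*Proof:* Put $z_0=\log\lambda^*(\epsilon)$ and $z_{m+1}=z_m+\max\{2\sqrt\epsilon,\,2\epsilon z_m\}$. For $\gamma<\epsilon$, Lemma 3(b) gives a $(1-\epsilon)$-valid pair with $\lambda=e^{z_0}$.

For $\gamma\ge\epsilon$, take $q=1$ and $\lambda=e^{z_m}$, where $m$ is largest with $z_m\le\log\lambda^*(\gamma)$. Since $\lambda^*(\gamma)<1+\gamma$, the parameter $t$ of Lemma 3(a) satisfies

$$0\le t\le\max\{2\sqrt\epsilon,\,2\epsilon\log(1+\gamma)\}.$$

The loss term in Lemma 3(a) is at most $\min\{at^2/4,\,t/2\}$. This is at most $\epsilon\log(1+\gamma)$ because $a\le\log(1+\gamma)$. So this pair is also $(1-\epsilon)$-valid.

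Only values $z_m\le r^{\max}$ are used. As $z_0\ge\log(\epsilon^2/4)$, the sequence passes $\epsilon^{-1/2}$ within $O(1/\epsilon)$ steps. After that it grows by the factor $1+2\epsilon$ per step. This bounds the number of values of $\lambda$ as claimed, and Lemma 2 applies. ∎

## IV. FULL POWER AND PATH-LOSS NETWORKS

### A. On-off Transmission at Full Power

For the sum rate of identical links, no calibration is needed and the peak limit is respected.

**Corollary 1:** In a reciprocal network with $g_i=g$, $n_i=n$ and $P_i^{\max}=P$ for all $i$, some set of links transmitting at power $P$ attains at least half of the maximum sum rate. The fraction $1/2$ cannot be increased.

*Proof:* The sum rate is linear in the slot lengths, so it suffices to compare with one vector $\mathbf p$. Discard its silent links and let $\sigma=n/(gP)$.

Suppose $\sigma\ge0.4$. Activate the links independently with probabilities $p_i/P$. By Jensen's inequality, link $i$ gets at least $(p_i/P)\log(1+s_i)$, where $s_i=\gamma_i(\mathbf p)P/p_i\le2.5$. On $[0,2.5]$ we have $\log(1+s)\ge s/2$. So the link gets at least $\gamma_i(\mathbf p)/2$, which is at least half of its rate.

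Suppose $\sigma<0.4$. Define the symmetric matrix $A$ by $A_{ij}=G_{ij}/g$ for $i\ne j$ and $A_{ii}=\sigma$. Put

$$\tilde\gamma_i=\frac{p_i}{(A\mathbf p)_i}\ge\gamma_i(\mathbf p),\qquad q_i=\min\{1,\tilde\gamma_i\},\qquad J_i=(A\mathbf q)_i.$$

As in Lemma 1, $J_i^2\le(A\mathbf p)_i\sum_jA_{ij}q_j^2/p_j$, and hence

$$\sum_i\big(\tilde\gamma_iJ_i^2-q_i^2/\tilde\gamma_i\big)\le0.\tag{4}$$

Activate the links independently with probabilities $q_i$. The expected rate of link $i$ is at least $\rho_i=q_i\log\big(1+1/(J_i+\sigma(1-q_i))\big)$. We claim that

$$\rho_i+\tfrac14\big(\tilde\gamma_iJ_i^2-q_i^2/\tilde\gamma_i\big)\ge\tfrac12\log(1+\tilde\gamma_i).\tag{5}$$

For $\tilde\gamma_i\ge1$, this is the validity proved for Theorem 1, with $s=1/J_i$. For $\tilde\gamma_i<1$, divide by $q_i=\tilde\gamma_i$. It then suffices that

$$\log\Big(1+\frac1{J+0.4}\Big)+\frac{J^2-1}4\ge\frac12\qquad\text{for }J\ge0.$$

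The first term is convex, and its tangent at $J=0.8$ shows that it is at least $0.909-0.38J$. The left side is thus at least $0.909-0.38^2-0.25>1/2$. Summing (5) and using (4) gives the bound in expectation, and hence for some set.

For tightness, take $2^{H-h}$ links with $d_i=2^h$ for each $h=1,\dots,H$. Set $g=1$, $G_{ij}=B^{-(d_i+d_j)/2}$ and $P=1/n=B^{2^H}$, and let $B\to\infty$. The powers $p_i=B^{d_i/2}$ give sum rate at least $(H2^H-o(1))\log B$.

In a full-power set, let $j$ have the least $d_j$. The set has at most $2^{H+1}/d_j$ links. Link $j$ has SINR at most $P/n$, and each other member $i$ has SINR at most $B^{(d_i+d_j)/2}$. Its sum rate is therefore at most $(H/2+3+o(1))2^H\log B$. Let $H\to\infty$. ∎

### B. Path-Loss Networks

The random networks simulated in [1] are not reciprocal, but their link lengths differ by at most a factor of two. This is enough for a constant, which we do not optimize.

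**Corollary 2:** Let the nodes lie in any metric space, with $G_{ji}=d(T_j,R_i)^{-\alpha}$ and $\alpha>0$. Let $\Delta$ be the ratio of the longest to the shortest link length. For every policy $\pi$ there is an on-off policy $\pi'$ with $E(\pi')\le E(\pi)$ and

$$\mathbf r(\pi')\succeq\frac{\mathbf r(\pi)}{16\cdot30^\alpha(1+\log_2\Delta)}.$$

*Proof:* Divide the time equally among at most $1+\log_2\Delta$ classes of links whose lengths agree within a factor of two. Restricting $\pi$ to a class does not lower its members' rates. After rescaling, it suffices to treat one class with lengths in $[1,2]$.

Replace the cross gains by $\tilde G_{ij}=(d(T_i,T_j)+2)^{-\alpha}\le\min\{G_{ij},G_{ji}\}$. This network is reciprocal, and the rates of $\pi$ in it are no smaller. Take the levels, the probabilities $q_i^k$ and the ratios $s_i^k$ that the proof of Theorem 1 gives for it. Fix a slot and drop the index $k$.

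Call $i$ and $j$ neighbors if $d(T_i,T_j)<4$. For other pairs, $G_{ji}\le3^\alpha\tilde G_{ij}$. Let $\mathcal N$ consist of one link and its neighbors. Within $\mathcal N$ the new cross gains are at least $\kappa=10^{-\alpha}$, and the direct gains are at most one. So each active $j\in\mathcal N$ has a reference SINR $\gamma_j$ in the new network with

$$\frac{\kappa\gamma_j}{1+\kappa\gamma_j}\le\frac{p_j}{\sum_{l\in\mathcal N}p_l}.$$

Since $q_j=\min\{1,\gamma_j\}$, it follows that $\sum_{j\in\mathcal N}q_j\le2/\kappa$.

Make each link a candidate independently with probability $\kappa q_i/4$. A candidate transmits if none of its neighbors is a candidate. Link $i$ then transmits with probability at least $\kappa q_i/8$. Given that it does, its neighbors are silent and each other link $j$ transmits with probability at most $q_j$.

By Jensen's inequality, its rate in the true network is at least

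$$\frac{\kappa q_i}8\log(1+3^{-\alpha}s_i)\ge\frac{q_i\log(1+s_i)}{8\cdot30^\alpha}.$$

Sum over the slots. No activation probability has increased, so the budget still holds. ∎

## V. ARBITRARY GAIN MATRICES

For $M\ge3$ and $1\le L\le M$, define

$$\Phi(M,L)=\frac{\log M}{\log(1+L/\log M)}.$$

We use the Chernoff bound in the following form. A sum of independent indicators with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

**Theorem 3:** There is an absolute constant $c>0$ with the following property. For every policy $\pi$ in any $M$-link network, there is an $L$-level policy $\pi'$ with $\mathbf r(\pi')\succeq c\,\mathbf r(\pi)/\Phi(M,L)$. Moreover, $e_i(\pi')\le e_i(\pi)$ for all $i$, and each link uses only levels that it uses in $\pi$.

*Proof:* By Carathéodory's theorem applied to $(\mathbf r,\mathbf e)$, assume that $\pi$ has $K\le2M+1$ slots. Put

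$$h=\lceil128\log M\rceil,\qquad b=\max\{L,h\},\qquad\omega=\log(1+L/h).$$

Draw independent uniform $\xi_k\in(0,1]$ and let $Z_k=h+1/\xi_k$. We will stretch slot $k$ in proportion to $Z_k$ and let each link keep at most $L$ slots.

Fix a link with $r_i>0$ and write $r_i^k=\log(1+\gamma_i^k)$. Set $y_k=\beta^kr_i^k/r_i$ if $r_i^k>0$ and $p_i^k/r_i^k\le2e_i/r_i$. Set $y_k=0$ otherwise. Markov's inequality gives $\sum_ky_k\ge1/2$. Let $v_1\ge v_2\ge\cdots$ be the numbers $y_kZ_k$, padded with zeros. We claim that, with probability at least $1-M^{-3}$,

$$v_1+\dots+v_L\ge\omega/8.\tag{6}$$

Suppose first that the $y_k$ exceeding $1/b$ sum to at least $1/4$. Then the left side of (6) is at least $h\min\{1/4,L/b\}\ge\min\{h/4,L\}\ge\omega$.

Otherwise the $y_k\le1/b$ sum to at least $1/4$. For each integer $t\in[h,b]$, the number of these slots with $\xi_k\le ty_k$ has mean at least $t/4$. It exceeds $t/8$ except with probability $e^{-t/32}\le M^{-4}$. There are at most $M$ values of $t$. So, with probability at least $1-M^{-3}$, we have $v_{\lceil t/8\rceil}\ge1/t$ for all of them. In that event,

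$$8\sum_{m=1}^Lv_m\ge\sum_{m=1}^Lv_{\lceil m/8\rceil}\ge\sum_{m=1}^L\frac1{\max\{m,h\}}\ge\omega,$$

which proves the claim.

With probability at least $3/4$, all $\xi_k\ge1/(4K)$. The sum $\sum_k\beta^k\xi_k^{-1}\mathbf 1\{\xi_k\ge1/(4K)\}$ has mean $\log(4K)$, so it is at most $4\log(4K)\le h$ with probability at least $3/4$. Hence some outcome satisfies $\sum_k\beta^kZ_k\le2h$ and (6) for all links with $r_i>0$.

Fix this outcome. Give slot $k$ the length $\beta^kZ_k/(2h)$, and leave the remaining time idle. Each link keeps its power in the slots that contribute to (6), and is silent elsewhere. Interference only decreases, so link $i$ still obtains rate at least $r_i^k$ whenever it transmits in slot $k$.

These guaranteed rates add up to at least $\theta r_i$, where $\theta=\omega/(16h)\le1/2$. Shorten each link's transmissions until they add up to exactly $\theta r_i$. Its average power is then at most $(2e_i/r_i)\theta r_i\le e_i$. Finally, $\theta=\Omega(1/\Phi(M,L))$. ∎

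## VI. OPTIMALITY OF THE BOUNDS

Call $\pi'$ *power-comparable* to $\pi$ if the mean of $e_i(\pi')$ over the links is at most $\max_{i,k}p_i^k$, the largest power used by $\pi$. This holds if $\pi'$ never exceeds that power. With equal noises it also holds if $E(\pi')\le E(\pi)$. The next two theorems therefore cover both kinds of constraint. Their networks have unit direct gains and equal noises, and their policies $\pi$ give every link a positive rate.

**Theorem 4:** For every $L\ge1$ and $\epsilon>0$, there are a reciprocal network and a policy $\pi$ such that every power-comparable $L$-level policy $\pi'$ has $r_i(\pi')\le(\frac12+\epsilon)r_i(\pi)$ for some $i$.

**Theorem 5:** There is an absolute constant $C$ with the following property. For all $M\ge3$ and $1\le L\le M$, there are a network with at most $M$ links and a policy $\pi$ such that every power-comparable $L$-level policy $\pi'$ has $r_i(\pi')\le C\,r_i(\pi)/\Phi(M,L)$ for some $i$.

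In both theorems, $\pi'$ may choose its levels, active sets and slot lengths freely.

The levels in Theorem 1 may exceed a link's original peak power. This cannot be avoided in general.

**Proposition 1:** For arbitrarily large $M$, there are reciprocal $M$-link networks with link-dependent noises and peak limits, and feasible policies $\pi$ with positive rates, such that every feasible on-off policy gives some link only a fraction $O(1/\log M)$ of its rate under $\pi$.

The proofs are in the Appendix.

## VII. CONCLUSION

Under reciprocal interference and a noise-weighted total average power budget, changing power from slot to slot is worth at most a factor of two in every link's rate, and this factor is tight. For arbitrary gains it is worth $\Theta(\log^2M)$ in the worst case, and additional levels reduce this at the rate given by $\Phi(M,L)$.

These are conversion results: they start from a given policy and do not compute the optimal one. For reciprocal networks with per-link peak limits, the worst-case on-off loss lies between $\Omega(\log M)$ and $O(\log^2M)$. Its exact order remains open.

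## APPENDIX

### A. A Common Construction

Let $N$ be a large integer, $K=N^{25}$ and $1\le X\le N$. Let $\mathcal D$ be a set of powers of two, each at most $N$. Fix a distribution on integer *labels* $(u,d)$ with $0\le u\le X$ and $1\le d\le X$. The entries of a label will be the exponents of a link's power and SINR.

A *pattern of degree $D$* is a list of triples $(k_m,u_m,d_m)$, $m=1,\dots,D$, with slots $k_m\in\{1,\dots,K\}$. In a random pattern, the slots are uniform, the labels follow the fixed distribution, and all these choices are independent.

A *profile* assigns a nonnegative multiple $Z(k,c)$ of $1/K$ to each slot $k$ and integer $|c|\le2X$, subject to $K^{-1}\sum_{k,c}Z(k,c)\le1+1/N$. We set $Z(k,c)=0$ for other $c$.

Let $\psi(d,y)=\max\{d+1+y,0\}$ for $y\le0$, and $\psi(d,y)=0$ for $y>0$. The value of a pattern under $Z$ is

$$V_Z=\max_{z_1,\dots,z_L}\ \sum_{m=1}^D\sum_cZ(k_m,c)\max_{l\le L}\psi(d_m,z_l-u_m-c),\tag{7}$$

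where the $z_l$ are integers in $[-2X,2X]$. The pattern is *$\theta$-starved* by $Z$ if $V_Z\le\theta\sum_md_m$.

**Lemma 4:** Let $N$ exceed an absolute constant. Suppose that for every profile there is a $D\in\mathcal D$ such that a random pattern of degree $D$ is $\theta$-starved with probability at least $1/N$. Then there is a network with at most $N^{31}$ links, unit direct gains and equal noises, and a policy $\pi$ with positive rates, such that every power-comparable $L$-level policy gives some link at most $(\theta+2/N)r_i(\pi)$. If every label has $u=d/2$, the network is reciprocal.

*Proof:*

*1) The links.* Draw $KN^5$ independent patterns of each degree in $\mathcal D$. A fixed profile starves fewer than $KN^4/2$ of them with probability at most $e^{-KN^4/8}$. There are $e^{O(KN\log N)}$ profiles. So, with probability tending to one, every profile starves at least $KN^4/2$ patterns.

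Join each pattern to its slots to form a bipartite multigraph. A cycle of length $2j$ is specified by $j$ patterns, two positions in each, and $j$ independent coincidences of probability $1/K$. The expected number of such cycles is therefore at most

$$\Big(N^5\sum_{D\in\mathcal D}D^2\Big)^j\le(2N^7)^j.$$

With probability tending to one, there are at most $K$ cycles of length at most six. Fix an outcome with both properties and delete one pattern from each such cycle.

The remaining $M\le N^{31}$ patterns are the links. Every profile starves at least $KN^4/4$ of them. A link meets each slot at most once, and two links share at most one slot. Since there is no cycle of length four or six, any two or more links that pairwise share slots all share the same slot.

*2) The network.* Write $(u_{ik},d_{ik})$ for the label of link $i$ in slot $k$. For a large $B$, set $g_i=1$, $n_i=B^{-X}$ and

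$$G_{ji}=\begin{cases}B^{u_{ik}-d_{ik}-u_{jk}}&\text{if }i\text{ and }j\text{ share slot }k,\\1&\text{if they share no slot.}\end{cases}$$

These gains are reciprocal when $u=d/2$. In the rest of this proof, $o(1)$ refers to $B\to\infty$ with the links fixed.

The policy $\pi$ gives each slot $k$ the length $1/K$, and its links transmit at powers $B^{u_{ik}}$. Each interferer contributes $B^{u_{ik}-d_{ik}}\ge n_i$ at $R_i$. Thus $\gamma_i^k\ge B^{d_{ik}}/M$, and

$$r_i(\pi)\ge(1-o(1))\frac{\log B}K\sum_kd_{ik}.\tag{8}$$

*3) Competing policies.* Let $\pi'$ be a power-comparable $L$-level policy, and call its slots *periods*. Its total average power is at most $MB^X$. The periods in which some power exceeds $B^{2X}$ therefore have total length $f\le M/B$. By concavity, they contribute at most $f\log(1+MB^{2X}/f)=o(1)$ to any rate. Set them aside.

In any other period, let $\mathcal S$ be the set of links with SINR above one. Links outside $\mathcal S$ get rate at most $\log2$. Two links that share no slot have $\gamma_i\gamma_j<1$. So, if $|\mathcal S|\ge2$, all links of $\mathcal S$ share one slot $k$.

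In that case, put $z_i=\lceil\log_Bp_i\rceil\in[-X,2X]$ for $i\in\mathcal S$, and $c=\max_{j\in\mathcal S}(z_j-u_{jk})$. Say that the period has type $(k,c)$, and call one maximizer $j$ its *leader*. For every other $i\in\mathcal S$, the leader's interference gives

$$\log_B\gamma_i\le d_{ik}+1+(z_i-u_{ik}-c),\qquad\text{where }z_i-u_{ik}-c\le0.$$

So link $i$ gets rate at most $\log2+\psi(d_{ik},z_i-u_{ik}-c)\log B$. If $|\mathcal S|=1$, call its member the leader. A leader always gets at most $\log2+3X\log B$.

Let $Z(k,c)$ be $K$ times the total length of the periods of type $(k,c)$, rounded up to a multiple of $1/K$. This is a profile, because $(4X+1)/K\le1/N$. Let $f_i$ be the time that link $i$ spends as leader. Each link has at most $L$ values of $z_i$, so, uniformly in $\pi'$,

$$\frac{r_i(\pi')}{\log B}\le\frac{V_Z(i)}K+3Xf_i+o(1).$$

Since $\sum_if_i\le1$, some starved link has $f_i\le4/(KN^4)$, and hence $3Xf_i\le1/(KN)$. Compare with (8), use $\sum_kd_{ik}\ge1$, and take $B$ large. ∎

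The next two proofs share some notation. Given a profile, put $Y_k=\sum_cZ(k,c)$. For $0<t\le1$, let $Y(t)$ be the $\lceil tK\rceil$th largest $Y_k$. Generate $k_m$ as the slot of rank $\lceil\xi_mK\rceil$, with $\xi_m$ uniform on $(0,1]$, so that $Y_{k_m}=Y(\xi_m)$.

The function $Y$ is nonincreasing and has integral at most 2. The intervals $(v/(2D),v/D]$, $D\in\mathcal D$, are disjoint. Therefore

$$\sum_{D\in\mathcal D}\frac vD\,Y\Big(\frac vD\Big)\le4\qquad\text{for }0<v\le\min\mathcal D.\tag{9}$$

### B. Proof of Theorem 4

Fix an integer $H\ge2(L+1)/\epsilon$ and put $X=2^H$. Let $d=2^j$ with probability $A2^{-j}$ for $j=1,\dots,H$, where $A=1/(1-2^{-H})$. Let $u=d/2$. Then $\mathbb Ed=AH$, and $\Pr(d\ge2v)\le A/v$ for all $v>0$.

For any integers $v_1,\dots,v_L$,

$$\max_l\psi(d,v_l-d/2)\le\frac d2+1+\sum_lv_l\mathbf 1\{0<2v_l\le d\}.$$

Taking expectations gives

$$\mathbb E\max_l\psi(d,v_l-d/2)\le\frac{AH}2+1+LA\le\frac{1+\epsilon}2\,\mathbb Ed.\tag{10}$$

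Let $\mathcal D$ consist of the powers of two in $[\sqrt N,N]$, and let $N\to\infty$. Given a profile, use (9) to choose $D$ with $Y(1/D)\le4D/|\mathcal D|$.

Fix $z_1,\dots,z_L$. Let $W_m$ be the $m$th summand of (7) multiplied by $\mathbf 1\{\xi_m>1/D\}$. Labels are independent of slots, so (10) with $v_l=z_l-c$ gives

$$\mathbb EW_m\le(1+1/N)\frac{1+\epsilon}2\,\mathbb Ed.$$

Also $0\le W_m\le(X+1)\min\{Y(\xi_m),Y(1/D)\}$. By independence,

$$\operatorname{Var}\sum_mW_m\le\frac{8(X+1)^2D^2}{|\mathcal D|}=o(D^2).$$

The number of tuples $(z_1,\dots,z_L)$ does not depend on $N$. By Chebyshev's inequality, with probability $1-o(1)$ every tuple satisfies $\sum_mW_m\le(\frac{1+\epsilon}2+o(1))D\,\mathbb Ed$, and also $\sum_md_m\ge(1-o(1))D\,\mathbb Ed$. These estimates are uniform in the profile.

All $\xi_m$ exceed $1/D$ with probability $(1-1/D)^D\ge1/4$, and then the truncation has no effect. So the pattern is $(\frac12+\frac{3\epsilon}4)$-starved with probability at least $\frac14-o(1)$. Lemma 4 completes the proof. ∎

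### C. Proof of Theorem 5

Put $N=\lfloor M^{1/31}\rfloor$. If $M$ is bounded or $L>N^{1/32}$, then $\Phi(M,L)=O(1)$. A single link at constant power then suffices, by concavity of its rate. So assume that $N$ is large and $L\le N^{1/32}$.

Let $X=N$, let $d=1$, and let $u$ be uniform on $\{1,\dots,N\}$. Let $\mathcal D$ consist of the powers of two in $[N^{1/16},N^{1/8}]$. Put $h=(\log N)/8$ and $\omega=\log(1+L/h)$.

Given a profile, integrate (9) against $dv/v$ over $[h,h+L]$. This shows that some $D\in\mathcal D$ has

$$Q:=\int_{h/D}^{(h+L)/D}Y(t)\,dt\le\frac{4\omega}{|\mathcal D|}.$$

For a random pattern of this degree, let $\Sigma$ be the sum of the $2L$ largest values $Y(\xi_m)$. Then

$$\Sigma\le2L\,Y\Big(\frac{h+L}D\Big)+\sum_mY(\xi_m)\,\mathbf 1\Big\{\xi_m\le\frac{h+L}D\Big\}.$$

The first term is at most $2DQ$. All $\xi_m$ exceed $h/D$ with probability at least $e^{-2h}=N^{-1/4}$. Given that event, the second term has mean at most $2DQ$. By Markov's inequality,

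$$\Pr(\Sigma\le8DQ)\ge N^{-1/4}/2.$$

Call a cell $(k,c)$ *large* if $Z(k,c)>1/D$. A random slot has at most $2D$ large cells on average. A *collision* is a pair of large cells $(k_m,c)$ and $(k_{m'},c')$ with $m\ne m'$ and $u_m+c=u_{m'}+c'$. A collision occurs with probability at most $D^2(2D)^2/N\le4N^{-1/2}$. Hence, with probability at least $1/N$, there is no collision and $\Sigma\le8DQ$.

Assume this event, and put $W(z)=\sum_mZ(k_m,z-u_m)$ for integers $z$. Since $\psi(1,y)\le2\cdot\mathbf 1\{y\in\{-1,0\}\}$, the value $V_Z$ is at most twice the sum of the $2L$ largest $W(z)$.

Each $W(z)$ contains at most one large term, and its other terms sum to at most one. For $2L$ distinct values of $z$, the large terms involve at most $2L$ indices $m$, and those with the same $m$ are distinct cells. They therefore sum to at most $\Sigma$. Consequently

$$\frac{V_Z}D\le\frac{4L}D+16Q=O\Big(\frac1{\Phi(M,L)}\Big).$$

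Here we used $L/D\le N^{-1/32}$, the bound $\Phi=O(\log^2M)$, and the fact that $h$ and $|\mathcal D|$ are $\Theta(\log M)$. Lemma 4 completes the proof. ∎

### D. Proof of Proposition 1

Take a complete ternary tree of height $H$, with leaves $1,\dots,3^H$ from left to right. Let the leaves under node $v$ be $a_v,\dots,b_v$. Place $N=8\cdot9^H$ links at $v$, each with unit direct gain, noise $B^{4a_v-1}$ and peak limit $B^{4b_v}$. The cross gain of two links is $1/B$ if their nodes lie on a common root-to-leaf path, and 1 otherwise. Thus $\log M=\Theta(H)$. We let $B\to\infty$.

For each leaf $z$, the policy $\pi$ activates all links on the path to $z$ at power $B^{4z}$, for time $3^{-H}$. Their SINRs are at least $B/M$. A link at depth $t$ therefore has rate at least $(1-o(1))3^{-t}\log B$.

Suppose that a feasible on-off policy with levels $B^{x_i}$ retains a fraction $\theta$ of every rate. At each time, let $\mathcal S$ be the set of links with SINR above one. Any two members of $\mathcal S$ lie on a common path and satisfy $|x_i-x_j|<1$. A member at node $v$ has $4a_v-1<x_i\le4b_v$. Its SINR is less than $B^2$ if $|\mathcal S|\ge2$, and is always at most $B^{4\cdot3^H}$.

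At each node $v$, choose a representative link that is the sole member of $\mathcal S$ for time at most $1/N$. Let $f_v$ be its total time in $\mathcal S$. If $v$ has depth $t$, then

$$\theta\,3^{-t}\le2f_v+4\cdot3^H/N+o(1).\tag{11}$$

Call $v$ *blocked* if the representative of a proper ancestor has its exponent $x_i$ in $(4a_v-2,\,4b_v+1)$. These intervals are disjoint among the nodes of depth $t$, and there are only $(3^t-1)/2$ shallower nodes. So at least half of the nodes at each depth are unblocked.

Representatives of two unblocked nodes are never in $\mathcal S$ together, since the deeper node would then be blocked. The times $f_v$ of unblocked nodes therefore sum to at most one. The tree has at most $2\cdot3^H$ nodes, so summing (11) over the unblocked ones gives $\theta(H+1)/2\le3+o(1)$. Hence $\theta=O(1/\log M)$. ∎
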